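# FROM LINEAR RELATIONS TO ROUTING CAPACITY: WHAT ROOT-FREE RAYS REACH UNDER POWER-FLOW AND MODULUS EQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ray parametrisations keep a learned solver feasible by moving from an anchor along a path that satisfies the equality constraints. For linear equalities the path is a line. For AC power flow it is traced numerically, and one may hope that better coordinates would turn it into a formula. We decide when they do for *root-free* formulas, which use arithmetic and the exponential but no radicals or logarithms. We treat equalities $\ell(y)\overline{\ell'(y)}=x$ with complex-linear $\ell,\ell'$, which include AC load equations, modulus constraints and planar distances. Under a non-resonance condition, which holds for lossy networks and is vacuous for the other two classes, we determine exactly what almost every anchor reaches. Rank computations single out blocks of constraints. Rays can only rotate each block by a phase, and they meet no other restriction. For a connected non-resonant network with free generator voltages this gives a dichotomy. If there is no block, one rational chart parametrises all solutions for nonzero loads, and one anchor covers the feasible set. If there is a block, then for almost every load, countably many anchors reach only a null set, however many segments and re-anchoring steps are allowed.

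## 1 INTRODUCTION

A ray method needs rays that stay on the equality constraints. PRISM (Anonymous, 2027) measures a feasible set by the anchors $A$ and feasible segments $K$ needed to cover it with straight rays, which handles linear equalities. For AC optimal power flow (AC-OPF) it switches to implicitly defined paths, certified numerically at seconds per trajectory, and its reachability theory no longer applies. We ask whether that switch is forced. If rays may be curved, and the coordinates may be chosen freely, when can a formula enforce the equalities?

The choice of coordinates matters. Let generator bus 0 feed load bus 1 through an impedance $z$, with injection $V_1\overline{I_1}=x$. Prescribing $V_0$ leaves a quadratic equation. Prescribing $V_1$ gives the formula $V_0=V_1-z\,\overline{x/V_1}$. Now attach a second load to the same generator. The two expressions for $V_0$ must agree, which is a linear relation among $V_1,I_1,V_2,I_2$. We call a set of constraints tied together in this way a *pocket*. We show that, for non-resonant systems of any size, pockets account for everything that rays from a typical anchor cannot do.

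**Contributions.** All results concern root-free rays (Def. 3.2) and non-resonant product equalities (Def. 3.1).

**(i) The exact reachable set.** From almost every anchor, arbitrary chains of rays reach the same points as one explicit family of rational rays. Linear algebra identifies these points (Thm. 4.1).

**(ii) Routing capacity.** For almost every right-hand side, one integer $\delta$ decides whether a feasible set of positive volume has any finite budget. When it has one, we find the least number of anchors (Thm. 4.2).

**(iii) AC-OPF.** A connected network with free generator voltages has a global rational chart if it has no pocket. If it has one, no finite budget covers a set of positive volume, for almost every load. For generic admittances the criterion is a Hall-type condition on the graph (Thm. 4.3). PRISM's test network, case30, contains a pocket (Sec. 5.1).

**(iv) A residual floor.** From almost every anchor, rational paths of bounded degree cannot change a pocket's magnitudes by a fixed amount with arbitrarily small residual (Thm. 4.4).

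## 2 RELATED WORK

**Formula or iteration.** Closed-form feasibility layers exist for affine constraints (Min et al., 2025) and, given an interior point, for classes of convex and star-shaped sets (Tordesillas et al., 2026; Deng et al., 2025). Particular nonlinear equalities, such as a circle, have explicit maps (Bekele & D'Oria, 2026). General ones are handled by completion or iteration (Donti et al., 2021; Nguyen & Donti, 2025; Goertzen et al., 2026), or are approximated piecewise linearly (Mohammadi et al., 2026). We know of no earlier criterion for when the AC load equations admit an exact root-free parametrisation.

**Networks and linkages as varieties.** Treating conjugates as independent variables is standard for power flow (Baillieul & Byrnes, 1982) and planar distances (Capco et al., 2018). Those works count the solutions of square systems, and Owen & Power (2007) show that certain square distance systems are not solvable by radicals. Such results fix the controls, whereas a layer may choose its own.

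The closest results with free motion concern linkages. The generic four-bar curve is elliptic (Darboux, 1879). The equations of a five-bar loop and its higher analogues lead to Calabi–Yau varieties (see Hulek & Verrill, 2005). Schicho et al. (2024) compute the genus of generic linkages with one degree of freedom. Thm. 4.1 allows any number of relations and degrees of freedom, and its linear forms need not be generic.

**Borrowed tools.** Our peeling rule is a linear-algebraic version of power domination and zero forcing (Haynes et al., 2002; AIM, 2008). The obstruction adapts the classical fact that a holomorphic volume form excludes covering families of rational curves (Kollár, 1996). The volume estimate is power counting in the manner of Weinberg (1960), and exponentials are handled by a theorem of Ax (1971). The new step is to show that whenever peeling stops, what remains satisfies the strict inequalities that power counting needs.

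## 3 METHOD

**Problem setting.** For $y\in\mathbb C^n$ we consider

$$\min_y f(y;x)\quad\text{s.t.}\quad g(y;x)\le0,\qquad h_e(y):=\ell_e(y)\,\overline{\ell_{e'}(y)}=x_e\quad(e\in\mathcal E).\tag{1}$$

The $\ell_e$ are nonzero complex-linear forms, and $e\mapsto e'$ is an involution of the finite set $\mathcal E$. A fixed point $e=e'$ is a modulus constraint. A pair $e\ne e'$ is one complex equation, listed with its conjugate. Thus $x$ lies in a real vector space of dimension $p=|\mathcal E|$, and we always take all $x_e\neq0$. The finitely many components of $g$ are real polynomials of bounded degree in $\operatorname{Re}y,\operatorname{Im}y$.

Put $\mathcal M_x=\{h=x\}$ and $\mathcal Y_x=\mathcal M_x\cap\{g\le0\}$. For $S\subseteq\mathcal E$, write $S'=\{e':e\in S\}$ and $\ell_S=(\ell_e)_{e\in S}$, and let $r(S)$ be the rank of these forms. We call $S$ *invariant* if $S'=S$. A *relation* is a vector $c$ with $\sum_ec_e\ell_e=0$.

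**Definition 3.1 (Non-resonance).** System (1) is *non-resonant* if the forms $\ell_S$ are linearly independent whenever $S\cap S'=\emptyset$.

**Definition 3.2 (Root-free rays; budgets).** A function of $t$ is *root-free* if it is obtained from $t$ and complex constants by finitely many arithmetic operations and exponentials. A *ray* in $\mathcal M_x$ is a map $\gamma$ with root-free components such that $h(\gamma(t))=x$ on a real interval. It *joins* any two points in the closure of its image over real $t$.

An anchor $a\in\mathcal Y_x$ *reaches $b\in\mathcal Y_x$ with $K$ segments* if some ray has $\gamma(0)=a$ and $\gamma(1)=b$, and $\{t\in[0,1]:\gamma(t)\in\mathcal Y_x\}$ has at most $K$ components. The set $\mathcal Y_x$ is *$(A,K)$-coverable* if $A$ anchors reach all of it with $K$ segments.

For real $t$, root-free formulas include conjugation, linear solves, trigonometric functions, sigmoids and softmax. A continuous path in $\mathcal M_x$ with finitely many root-free pieces is a chain of rays.

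Only the dependence on $t$ is restricted. The constants of a ray may come from any computation, including a network or a Newton solve. The oracle that finds its feasible segments may also be arbitrary.

### 3.1 Pockets, Core and Blocks

**Definition 3.3 (Pocket).** A *pocket* is a nonempty invariant set that is the support of a relation. The *core* $C$ is the union of all pockets.

The core is found by *peeling*. Start from $\mathcal E$. While some remaining form $\ell_e$ lies outside the span of the other remaining forms, delete $e$ and $e'$, and call $e$ a *pivot*. No element of a pocket can be the first of that pocket to be deleted. When peeling stops, every remaining form occurs in a relation among the remaining forms, and a generic combination of these relations has full support. So exactly $C$ remains.

Next choose a basis among the forms of $C$. Link each other form to the basis forms in its expansion, and link each $e$ to $e'$. The connected components $C_1,\dots,C_q$ are the *blocks*. The expansions span all relations on $C$ and have minimal supports. Hence the blocks form the finest partition of $C$ into invariant sets over which the space of relations is a direct sum. In particular each block is a pocket, and

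$$\ell_C(\mathbb C^n)=\textstyle\bigoplus_j\ell_{C_j}(\mathbb C^n).\tag{2}$$

All of this takes polynomially many arithmetic operations. Define the *defect*, and the *class* of a point $a\in\mathcal M_x$, by

$$\delta=2r(C)-|C|-q,\qquad [a]=\{b\in\mathcal M_x:\ \ell_{C_j}(b)\in S^1\!\cdot\ell_{C_j}(a)\ \text{ for all } j\},$$

where $S^1$ is the unit circle. If $C=\emptyset$, then $\delta=0$ and $[a]=\mathcal M_x$.

### 3.2 The Sweep

We build linear coordinates on $\mathbb C^n$, starting from a basis of the core forms. Restore the deleted constraints in reverse order. For a pivot $e\ne e'$, first append $\ell_{e'}$ as a *free* coordinate if it is independent of the earlier ones. For every pivot $e$, then append $\ell_e$, which is independent by the peeling rule. Finally complete the basis with further free coordinates.

A pivot with $e=e'$ ranges over a circle. A pivot with $e\ne e'$ is determined by earlier coordinates:

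$$\ell_e=x_e\big/\,\overline{\ell_{e'}}.\tag{3}$$

A *sweep ray* moves the free coordinates affinely in $t$. It multiplies each block and each circle coordinate by its own factor $\big((1+\mathrm i\tau t)/(1-\mathrm i\tau t)\big)^2$, with $\tau\in\mathbb R$, and it evaluates (3) in order.

**Proposition 3.4.** *Every class is a manifold of dimension $2n-p-\delta$. Any two of its points are $\gamma(0)$ and $\gamma(1)$ for a sweep ray $\gamma$. Sweep rays have at most $K_0$ feasible segments, where $K_0$ depends only on $n$, $p$ and the number and degrees of the inequalities.* (Proof: App. A.1.)

### 3.3 Specialisation to AC-OPF

Let $y=V$ be the bus voltages and $I=YV$ the currents. The buses split into generators $G\ne\emptyset$ and loads $L$. Buses with identically zero injection are first removed by Kron reduction. The equalities are $V_i\overline{I_i}=x_i$ for $i\in L$, and the involution swaps $V_i$ and $I_i$. Generator, voltage and line limits are polynomial inequalities in $V$. We leave the global phase free. A pocket is then a nonempty set $P\subseteq L$ with

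$$\textstyle\sum_{i\in P}\alpha_iI_i=\sum_{i\in P}\beta_iV_i\ \text{ for all }V,\qquad\text{all }\alpha_i,\beta_i\ne0.\tag{4}$$

Non-resonance holds if all principal minors of $Y_{LL}$ are nonzero. Indeed, a relation using the currents of $P$ and none of its voltages gives $\alpha^{\top}Y_{PP}=0$.

This covers every connected network with positive line resistances and nonnegative shunt conductances. There, $\operatorname{Re}(w^*Yw)>0$ for each nonzero $w$ vanishing on $G$. Kron reduction preserves the condition, since principal minors of a Schur complement are ratios of principal minors.

## 4 THEORY

**Notation.** "Almost every" refers to Lebesgue measure. When $\mathcal M_x$ is a manifold, "null" and "positive volume" refer to its own volume measure.

**Theorem 4.1 (Exact reachable set).** *Let (1) be non-resonant. There is a set of* typical *points of $\mathbb C^n$, with null complement, which is a union of classes and has the following property. For typical $a$ and any $b\in\mathcal M_{h(a)}$, these are equivalent:*

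*(a) a finite chain of root-free rays joins $a$ to $b$;*

*(b) one sweep ray joins $a$ to $b$;*

*(c) $b\in[a]$.* (Proof: App. A.2.)

From a typical anchor, higher degree, exponentials and re-anchoring therefore reach nothing that the sweep does not. In particular, no ray changes $|\ell_e|$ for any $e$ in the core.

**Theorem 4.2 (Routing capacity).** *Let (1) be non-resonant. For almost every $x$, the set $\mathcal M_x$ is empty or is a manifold of dimension $2n-p$. In the latter case $\delta\ge0$, and the following hold.*

***(i)*** *If $\delta=0$, there are finitely many classes. If $A_x$ of them meet $\mathcal Y_x$, then $\mathcal Y_x$ is $(A_x,K_0)$-coverable, and fewer anchors do not suffice for any $K$.*

***(ii)*** *If $\delta>0$, the points joined to any countable set of anchors by finite chains of rays form a null set. So a set $\mathcal Y_x$ of positive volume is not $(A,K)$-coverable for any $A,K$.*

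***(iii)*** *Let $\delta>0$. Take a finite program with input $z\in\mathbb R^N$ that uses arithmetic, conjugation, exponentials, sign tests, and constants depending arbitrarily on $x$. If its output lies in $\mathcal M_x$ for almost every $z$, then it lies in one null subset of $\mathcal M_x$ for almost every $z$.* (Proof: App. A.3.)

Part (iii) extends the obstruction from rays to feed-forward layers, including those with ReLUs, hard routing and linear solves.

**Theorem 4.3 (AC-OPF dichotomy).** *Consider a non-resonant network as in Sec. 3.3. Assume it is connected, in the sense that $Y_{P,P^c}\neq0$ for every nonempty $P\subseteq L$.*

***(i)*** *Suppose there is no pocket. Then one linear map $\mathbb C^n\to\mathbb C^{|G|}$ sends $\mathcal M_x$ diffeomorphically onto an open set, for every $x$ with nonzero entries. Its inverse costs $|L|$ complex divisions and $O(n^2)$ other operations. Any feasible anchor covers $\mathcal Y_x$ with $K_0$ segments.*

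***(ii)*** *Suppose there is a pocket. Then $\delta\ge1$, so Thm. 4.2(ii)–(iii) apply for almost every load.*

***(iii)*** *Fix a connected graph. For almost every complex symmetric $Y$ with that off-diagonal pattern, a nonempty $P\subseteq L$ is a pocket if and only if every set of $k\ge1$ outside neighbours of $P$ is adjacent to at least $k+1$ buses of $P$.* (Proof: App. A.4.)

The last result allows a tolerance. The *degree* of a rational path is the largest degree among its numerators and their common denominator.

**Theorem 4.4 (Residual floor).** *Let (1) be non-resonant, let $a$ be typical, and fix $D$ and $\eta>0$. There is $\varepsilon>0$ with the following property. Let $\gamma$ be a rational path of degree at most $D$, without poles on $[0,1]$, with $\gamma(0)=a$ and $\|h(\gamma(t))-h(a)\|\le\varepsilon$ on $[0,1]$. Then*

$$\big|\,|\ell_e(\gamma(1))|^2-|\ell_e(a)|^2\big|\le\eta\qquad\text{for all }e\in C.$$

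(Proof: App. A.5.)

A fixed number of arithmetic operations produces a path of bounded degree. To change a core magnitude by a fixed amount, the operation count must therefore grow as the tolerance shrinks, whatever the constants are.

## 5 EXAMPLES

### 5.1 Could case30 Have Used Root-Free Rays?

Let two load buses 1 and 2 be adjacent only to each other and to a bus 0, with no shunts. Let the lines 01, 02 and 12 have impedances $z_1,z_2,z_3$ with positive real parts. Then

$$z_1I_1-z_2I_2=\frac{z_1+z_2+z_3}{z_3}\,(V_1-V_2).$$

These two load equations form a non-resonant system with one block, and $V_0$ lies in the span of its forms. Any ray of the whole network is a ray of this subsystem. By Thm. 4.1, for almost every value of the three voltages at the anchor, no chain of rays changes $|V_0|$, $|V_1|$ or $|V_2|$.

Buses 27, 29 and 30 of case30 have this form. Paths that change these magnitudes from a typical anchor have no root-free replacement.

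### 5.2 Which Networks Have a Global Chart?

If $Y_{LG}$ has full row rank, all the forms are independent and there is no pocket.

Far fewer generators can suffice. Suppose a generator or an already peeled bus $j$ has exactly one unpeeled load neighbour $i$. Then $I_i$ is the only remaining form that involves $V_j$, so it is a pivot. Hence there is no pocket whenever $G$ is a zero forcing set. Examples are a path fed at one end and a rectangular grid of any length fed along one side.

### 5.3 What Happens Beyond Power Flow?

Modulus systems are always non-resonant. Prescribe the amplitudes $|y_i|$ of $n$ antennas and one gain $|\sum_ic_iy_i|$, with all $c_i\ne0$. There is one block and $\delta=n-2$, so a single gain constraint triggers Thm. 4.2(ii) once $n\ge3$.

For planar distances, $\ell_{ij}=y_i-y_j$, and the blocks are the biconnected components of the graph that contain a cycle. From almost every configuration, a root-free motion moves each of these components as a rigid body.

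## 6 DISCUSSION AND LIMITATIONS

**Where a nonlinear solve is needed.** The sweep satisfies every equality outside the core by a division or a rotation. By (2), the core equalities separate into independent blocks. A numerical solver or path certifier is thus needed only for the blocks, although the inequalities still couple them.

**Limitations.** The negative results do not cover radicals, logarithms or implicit functions of $t$. This restriction matters: one square root parametrises a four-bar linkage, and we do not classify the systems that radicals can parametrise. The negative results also exclude a null set of anchors or right-hand sides, which could contain a structured family of loads. Equalities that fix only the real power at a bus are not of the form (1). On the positive side, $K_0$ may be exponential in $p$, and we prove nothing about the conditioning or trainability of the sweep. The floor in Thm. 4.4 is not explicit.

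**Conclusion.** For non-resonant product equalities, the linear relations among the constrained quantities determine what root-free rays reach from almost every anchor. For connected AC networks with free generator voltages, a rank test run before any training says whether one anchor is enough or, for almost every load, no finite budget covers a set of positive volume.

## A PROOFS

### A.1 Proof of Proposition 3.4

Let there be $m_1$ pivots with $e=e'$, $m_2$ other pivots, and $k$ free coordinates. Then

$$n=r(C)+m_1+m_2+k,\qquad p=|C|+m_1+2m_2.$$

No form vanishes on $\mathcal M_x$, because all $x_e\ne0$. Forgetting the $m_2$ coordinates given by (3) therefore identifies $\mathcal M_x$ with the open subset of

$$\{u\in\ell_C(\mathbb C^n):u_e\overline{u_{e'}}=x_e\text{ for }e\in C\}\times(S^1)^{m_1}\times\mathbb C^k$$

on which no denominator in (3) vanishes. By (2) the blocks can be rotated independently. So a class is an open subset of $(S^1)^{q+m_1}\times\mathbb C^k$, of dimension $q+m_1+2k=2n-p-\delta$.

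The rotation factor of a sweep ray has modulus 1 for real $t$, equals 1 at $t=0$, and has argument $4\arctan\tau$ at $t=1$. Any two points of a class can thus be matched at $t=0$ and $t=1$. Each denominator in (3) is then a rational function of real $t$ that is nonzero at both endpoints. The sweep ray is therefore well defined and rational, with degree bounded in terms of $n$ and $p$.

Along the ray, each inequality is a univariate rational inequality of bounded degree. Its zeros and poles bound the number of feasible segments. ∎

### A.2 Proof of Theorem 4.1

Prop. 3.4 gives (c)⇒(b), and (b)⇒(a) is immediate. We prove (a)⇒(c).

Fix a block $B$ and an index $o\in B$. Put $r=r(B)$ and $E=\ell_B(\mathbb C^n)\subseteq\mathbb C^B$, and let $\overline E$ be the conjugate subspace. On both $E$ and $\overline E$, the coordinates in $S\subseteq B$ have rank $r(S)$. Define an affine space and a polynomial map on it by

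$$Z=\{(u,v)\in E\times\overline E:u_o=1\},\qquad H(u,v)=(u_ev_{e'})_{e\in B}.$$

**Step 1 (a strict rank inequality).** *For $\emptyset\ne S\subsetneq B$ and $T=(B\setminus S)'$,*

$$r(S)+r(T)\ge r+1.\tag{5}$$

Let $R(S)$ be the space of relations supported in $S$, so $\dim R(S)=|S|-r(S)$. If $e\in S\cap T$, then $e'\notin S$. Non-resonance applies to $S\cap T$ and gives $R(S)\cap R(T)=0$. Hence

$$\dim R(S)+\dim R(T)\le\dim R(B).$$

Since $|S|+|T|=|B|$, this says $r(S)+r(T)\ge r$.

Suppose equality holds. Then $R(B)=R(S)\oplus R(T)$. Some relation has support $B$, so $S\cup T=B$, and counting gives $T=B\setminus S$. Thus $S$ and $T$ are complementary invariant sets over which $R(B)$ splits. This contradicts the definition of a block.

**Step 2 (finite volume).** *For every $M>0$, the set $\{\|H\|_\infty\le M\}\subseteq Z$ has finite volume.*

Scaling $v$ reduces to $M=1$. For $u\in E$ with nonzero coordinates, let

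$$F(u)=\operatorname{vol}\{v\in\overline E:|v_{e'}|\le1/|u_e|\text{ for all }e\}.$$

We must show that $\int_{\{u_o=1\}}F<\infty$. We have $F(\lambda u)=|\lambda|^{-2r}F(u)$. The map $(\lambda,u)\mapsto\lambda u$ from $\mathbb C\times\{u_o=1\}$ to $E$ has real Jacobian proportional to $|\lambda|^{2r-2}$. The integral of $|\lambda|^{-2}$ over any annulus with radii in ratio 2 is $2\pi\ln2$. So $\int_{\{u_o=1\}}F$ is a constant multiple of the integral of $F$ over the shell $\{u\in E:\frac12<\|u\|_\infty\le1\}$.

Up to a null set, the shell is the union of the pieces

$$2^{-k_e-1}<|u_e|\le2^{-k_e}\quad(e\in B),\qquad k\in\mathbb Z_{\ge0}^B,\quad\min_ek_e=0.$$

Fix $k$. For $j\ge1$ put $S_j=\{e:k_e\ge j\}$ and $T_j=(B\setminus S_j)'$. Both families are chains. Extending bases along them gives coordinate bases $P$ of $E$ and $Q$ of $\overline E$ with $|P\cap S_j|=r(S_j)$ and $|Q\cap T_j|=r(T_j)$ for all $j$.

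There are finitely many coordinate bases, so the constant $c$ below is independent of $k$. The piece has volume at most

$$c\prod_{e\in P}4^{-k_e}=c\,4^{-\sum_jr(S_j)}.$$

On the piece,

$$F\le c\prod_{e:\,e'\in Q}4^{k_e}=c\,4^{\sum_j(r-r(T_j))}.$$

Terms with $j>\max k$ vanish in both sums. For $1\le j\le\max k$, the set $S_j$ is proper and nonempty, so (5) applies. The piece therefore contributes at most $c^24^{-\max k}$. The total is at most $c^2\sum_{m\ge0}(m+1)^{|B|}4^{-m}<\infty$.

**Step 3 (rational curves are exceptional).** Let $W_D$ be the Zariski closure of the union of the images of all nonconstant rational maps $\mathbb C\dashrightarrow Z$ of degree at most $D$ along which $H$ is constant. *Then $W_D\ne Z$.*

After shifting $t$, we may normalise the denominator of such a map to equal 1 at $t=0$. The coefficient vectors then form a constructible set, which is a finite union of smooth irreducible varieties. Suppose $W_D=Z$. For one of these varieties $\mathcal P$, the evaluation map $\Phi:\mathcal P\times\mathbb C\dashrightarrow Z$ is dominant.

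At a general point $(b_0,t_0)$, the differential $d\Phi$ is onto and $\partial_t\Phi\ne0$. Intersect $\mathcal P$ transversally with a suitable affine subspace through $b_0$, and keep the component through $b_0$. We may then assume that $\dim\mathcal P=\dim Z-1$ and that $d\Phi$ is invertible at $(b_0,t_0)$. Now $\Phi$ is generically finite, so almost every point of $Z$ has at most $\kappa$ preimages, for some $\kappa<\infty$.

Let $U$ be a small relatively compact coordinate ball around $b_0$. Since $H(\Phi(b,t))=H(\Phi(b,0))$, the image of $U\times\mathbb C$ lies in some set $\{\|H\|_\infty\le M\}$. Let $J(b,t)$ be the complex Jacobian determinant of $\Phi$. The area formula and Step 2 give

$$\int_U\int_{\mathbb C}|J(b,t)|^2\le\kappa\operatorname{vol}\{\|H\|_\infty\le M\}<\infty.$$

For $b$ near $b_0$, however, $J(b,\cdot)$ is a nonzero rational function of $t$. Such a function has a pole or is a nonzero polynomial. In either case it is not square-integrable on $\mathbb C$, a contradiction.

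**Step 4 (exponentials do not help).** *If $\Gamma$ is a nonconstant root-free map into $Z$ along which $H$ is constant, then its image lies in some $W_D$.*

By induction on the formula, a root-free function is holomorphic off a closed countable subset of $\mathbb C$. This domain is connected, so identities between germs hold everywhere on it. We use the following theorem.

> **Theorem (Ax, 1971).** If holomorphic germs $w_1,\dots,w_m$ in one variable, $m\ge1$, are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(w_1,\dots,w_m,e^{w_1},\dots,e^{w_m})$ has transcendence degree at least $m+1$ over $\mathbb C$.

Consider the arguments of all exponentials in the formulas for $\Gamma$. Modulo constants they generate a finitely generated torsion-free abelian group. Choose a basis $w_1,\dots,w_m$ made of integer combinations of these arguments, and put $\tau_i=e^{w_i}$.

Each exponential in the formulas is a constant times a Laurent monomial in $\tau$. So every intermediate quantity, and each $w_i$, lies in $\mathbb C(t,\tau)$. By Ax's theorem, the $m+1$ functions $t,\tau_1,\dots,\tau_m$ are algebraically independent. This is also true if $m=0$.

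Write $\Gamma=\Psi(t,\tau)$ for a rational map $\Psi:\mathbb C^{m+1}\dashrightarrow Z$ of some degree $D$. By algebraic independence, a polynomial on $Z$ vanishes along $\Gamma$ exactly when it vanishes along $\Psi$. Thus $\Psi$ is nonconstant, $H\circ\Psi$ is constant, and the two images have the same Zariski closure. Every point of the domain of $\Psi$ lies on a line on which $\Psi$ is nonconstant. That closure therefore lies in $W_D$.

**Step 5 (typical points).** For $y$ with $u=\ell_B(y)$ and $u_o\ne0$, define

$$\pi(y)=(u/u_o,\ u_o\overline u)\in Z.$$

Then $H(\pi(y))=(h_e(y))_{e\in B}$. Two points have the same image under $\pi$ exactly when their vectors $u$ differ by a unit factor.

Call $y$ *typical* if all $\ell_e(y)\ne0$ and $\pi(y)\notin W_D$ for every block $B$, every $o\in B$ and every $D$. The typical points form a union of classes.

By Step 3, some nonzero polynomial $\phi$ on $Z$ vanishes on $W_D$. The rational function $\phi(u/u_o,u_ov)$ on $E\times\overline E$ is nonzero. Since $E\times\overline E$ is the complexification of the real subspace $\{v=\overline u\}$, its restriction to that subspace is nonzero too. So it vanishes only for a null set of $u\in E$. As $\ell_B:\mathbb C^n\to E$ is linear and onto, $\pi^{-1}(W_D)$ is null. The atypical points are thus a countable union of null sets.

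**Step 6 (conclusion).** Let a ray $\gamma$ in $\mathcal M_x$ join a typical point $a$ to $b$. Put $u(t)=\ell_B(\gamma(t))$ and $u^*(t)=\overline{u(\bar t)}$. The function $u^*$ is root-free, as one sees by conjugating all constants. The identities $u_eu^*_{e'}=x_e$ hold on a real interval, hence identically. So

$$\Gamma=(u/u_o,\ u_ou^*)$$

is a root-free map into $Z$ with $H\circ\Gamma$ constant, and $\Gamma=\pi\circ\gamma$ for real $t$.

If $\Gamma$ were nonconstant, Step 4 and the continuity of $\pi$ on $\mathcal M_x$ would put $\pi(a)$ in some $W_D$. Hence $\Gamma$ is constant and $\pi(b)=\pi(a)$. This holds for every block, so $b\in[a]$. Then $b$ is typical as well, and induction along a chain proves (a)⇒(c). ∎

### A.3 Proof of Theorem 4.2

By Sard's theorem, almost every $x$ is a regular value of $h$. Apply Fubini's theorem in countably many charts in which $h$ is a projection. For almost every regular $x$, the atypical points then form a null subset $\mathcal N_x$ of $\mathcal M_x$. Fix such an $x$ with $\mathcal M_x\ne\emptyset$. By Prop. 3.4 the classes have codimension $\delta$ in $\mathcal M_x$, so $\delta\ge0$.

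**Part (i).** The classes are open and partition $\mathcal M_x$, so they are unions of connected components. A real algebraic set has finitely many components. By Prop. 3.4, one feasible anchor in each class that meets $\mathcal Y_x$ gives a cover.

The null set $\mathcal N_x$ is a union of open classes, so it is empty. By Thm. 4.1, no anchor reaches outside its own class. Hence $A_x$ anchors are necessary.

**Part (ii).** Let a chain join an arbitrary anchor $a$ to $b$. If $b$ is typical, Thm. 4.1 applied at $b$ gives $b\in[a]$. So everything joined to $a$ lies in $\mathcal N_x\cup[a]$, which is null because $\delta>0$. Take the union over the anchors.

**Part (iii).** A real-analytic function on a connected open set vanishes either identically or only on a null set. By induction over the instructions, almost every input therefore has a neighbourhood on which the program is one branch-free formula. Cover these inputs by countably many such balls.

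On each ball the output lies in $\mathcal M_x$ by continuity, and the restriction of the formula to any line segment is a ray. By Thm. 4.1, the image of the ball lies either in $\mathcal N_x$ or in a single class. The union of these images is null. ∎

### A.4 Proof of Theorem 4.3

**Part (i).** Here $C=\emptyset$, $m_1=0$ and $m_2=|L|$, so $k=|G|$ in App. A.1. The free coordinates are the required linear map. The inverse evaluates (3) once per load, each time after a linear combination of at most $n$ terms, and ends with one change of basis. There is only one class, so Prop. 3.4 gives the cover.

**Part (ii).** A block with bus set $P$ has $2|P|$ forms, of rank $|P|+\operatorname{rank}Y_{P,P^c}$. By (2) and connectivity,

$$\delta=\sum_{\text{blocks }P}\big(2\operatorname{rank}Y_{P,P^c}-1\big)\ge1.$$

**Part (iii).** Let $U$ be the set of outside neighbours of $P$. For $U_0\subseteq U$, let $N(U_0)$ be its set of neighbours in $P$. The identity in (4) says that $\alpha^\top Y_{PU}=0$ and $\beta^\top=\alpha^\top Y_{PP}$. The first condition does not involve the diagonal of $Y$. If it has a solution $\alpha$ with full support, then $\beta$ has full support for almost every diagonal.

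A solution with full support exists exactly when deleting any one row of $Y_{PU}$ preserves its rank. The nonzero entries of $Y_{PU}$ are independent parameters. For almost every $Y$, the rank of each of its submatrices is therefore the size of a maximum matching.

Suppose $|N(U_0)|>|U_0|$ for all nonempty $U_0$. Hall's theorem then gives rank $|U|$ after any one row is deleted, so $P$ is a pocket.

Otherwise take a minimal nonempty $U_0$ with $|N(U_0)|\le|U_0|$. Every member of $U$ has a neighbour in $P$, so minimality gives $|N(U_0)|=|U_0|$, and Hall's theorem gives a perfect matching. Then $Y_{N(U_0),U_0}$ is invertible, which forces $\alpha=0$ on $N(U_0)$. So $P$ is not a pocket.

There are finitely many sets $P$, so one null set of matrices contains all the exceptions. ∎

### A.5 Proof of Theorem 4.4

Suppose the claim fails. Then there are an index $o\in C$ and paths $\gamma_k$ from $a$, of degree at most $D$ and with residuals tending to zero, that change $|\ell_o|^2$ by more than $\eta$. Use $Z$, $H$ and $\pi$ for this $o$ and its block.

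For large $k$, the form $\ell_o$ does not vanish on $\gamma_k([0,1])$, since $h_o(a)\ne0$. The arcs $\pi\circ\gamma_k$ lie on complex rational curves of bounded degree. Their coordinate $v_o$ equals $|\ell_o|^2$, so they leave the ball of radius $\eta$ around $\pi(a)$.

Cut each arc at its first exit and pass to a Hausdorff limit $\Lambda$. This is a connected compact set with more than one point. It contains $\pi(a)$, and $H$ is constant on it.

A sequence of rational curves of bounded degree in projective space has a subsequence converging to a finite union of rational curves (Kollár, 1996, Sec. II.2). Such a union contains $\Lambda$. The point $\pi(a)$ is not isolated in $\Lambda$, so one of these curves contains infinitely many points of $\Lambda$ converging to $\pi(a)$.

That curve passes through $\pi(a)$. The map $H$ takes one value at infinitely many of its points, so $H$ is constant on it. Thus $\pi(a)\in W_{D'}$ for some $D'$, contradicting that $a$ is typical. ∎
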